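# Attribution Rigidity: When the Predictions of a High-Order Graph Neural Network Determine Its Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge attribution methods such as Integrated Gradients evaluate a Graph Neural Network (GNN) at fractional edge weights, although the network is trained on unweighted graphs. It is therefore unclear whether an attribution describes the learned graph function or only its implementation. Du et al. recently proposed the Line Graph Aggregation Network (LGAN) and argued that it is more interpretable than $k$-WL-based models. In this paper, we give this claim an exact form and determine its limits. We prove that, with the usual smooth activations, the predictions of an LGAN on a finite set of graphs determine all its edge attributions on all graphs. The same holds for aggregation over arbitrary 2-connected patterns, and no further connected pattern can be added. In contrast, the attributions of a $k$-FWL network can be redistributed at will among the edge colors without changing any prediction. We remove this defect for every $k$, keeping the predictions and the order of the cost. Finally, we prove an all-or-nothing law for our pattern-aggregation networks whose output is a bounded function of an unlabeled motif count. If the motif has no cut node, it receives all the attribution. Otherwise, every such network gives it a vanishing share on a fixed sequence of graphs.

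## 1 Introduction

GNNs are often asked to show which substructure caused a prediction. The usual approach attaches a continuous weight to each edge and then differentiates or optimizes these weights, as in Integrated Gradients (IG; Sundararajan, Taly, and Yan 2017) and GNNExplainer (Ying et al. 2019). Du et al. (2025) use IG to show that their LGAN highlights triangles and functional groups. They also argue that models operating on node tuples lose the semantics needed for such attributions.

Two questions underlie this argument. The first is whether an attribution is determined by what the network predicts. The implementation invariance of IG does not answer it, because that axiom assumes equality on all real inputs, whereas graphs occupy only the corners of the cube of edge weights. The second is whether a network that has learned a motif perfectly will attribute its output to that motif.

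For instance, suppose that a network counts the carbon-bound nitro groups C–NO₂ in its input. We will show that every Message Passing Neural Network (MPNN) or LGAN with the usual smooth activations that does so exactly has the attributions in Table 1, whatever its depth, width or training. Thus the attributions are determined by the predictions. They are also misleading: the N–O bond of an amine oxide lies in no nitro group, yet it outranks the C–N bond of a true occurrence.

| Group | Contains the motif | Each C–N bond | Each N–O bond |
|---|---|---|---|
| Nitro, C–NO₂ | yes | 1/6 | 5/12 |
| Nitroso, C–NO | no | −1/12 | 1/12 |
| Amine oxide, C₃NO | no | −1/12 | 1/4 |

*Table 1: The IG scores forced by exact counting of C–NO₂ (derived in Section 6).*

The **main contributions** are as follows.

1. **We prove that predictions determine attributions for the LGAN and a maximal extension of it.** Under sum aggregation with the usual smooth activations, finitely many predictions determine the output under every edge mask (Theorem 1). Under mean aggregation, a version without any loss in the approximation error holds for all continuous activations, including ReLU (Theorem 2).
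2. **We settle the relationship to the $k$-FWL hierarchy.** The attributions of standard $k$-FWL networks can be manipulated freely (Theorem 3). However, expressivity is not the cause. Every such network can be rewritten so that its predictions determine its attributions (Theorem 4).
3. **We characterize the motifs that these attributions recover.** For bounded functions of an unlabeled motif count, our extension of the LGAN recovers exactly the motifs without a cut node. The rewritten $k$-FWL networks recover exactly the cliques (Theorem 5).

## 2 Preliminary Concepts

### 2.1 The Basic Notations

A *graph* is finite, nonempty and simple, with node labels $\ell(v)$ from a fixed finite set. A *weighted graph* is a labeled node set $V$ with a symmetric real matrix $A$ whose diagonal is zero. There is one variable $A_e$ for each unordered pair $e$. We identify a graph $G$ with its adjacency matrix and write $tG$ for its multiple by $t$. For a graph $C$ on a subset of $V$, let $A^C=\prod_{e\in E(C)}A_e$.

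A *motif* is a connected graph with at least one edge. It is *non-separable* if it has no cut node, that is, if it is a single edge or is 2-connected. The *blocks* of a graph are its maximal non-separable subgraphs.

An *embedding* is an injective homomorphism. We write $\mathrm{inj}(F,G)$ for the number of embeddings of $F$ in $G$, and $\mathrm{sub}(F,G)=\mathrm{inj}(F,G)/\mathrm{aut}(F)$ for the number of copies. Maps from a labeled motif must preserve labels. For an unlabeled motif, all labels are ignored.

### 2.2 The Edge Attribution

A network defines a real function $f$ on weighted graphs. Its *predictions* are its values on graphs. For $e\in E(G)$, the IG attribution is

$$\mathrm{IG}_f(G,e)=\int_0^1\frac{\partial f}{\partial A_e}(tG)\,dt .$$

It satisfies the completeness identity $\sum_{e\in E(G)}\mathrm{IG}_f(G,e)=f(G)-f(0G)$.

We call a class of networks **rigid** if any two members that agree on all graphs also agree on all weighted graphs. In a rigid class, the predictions determine IG, all edge gradients, and the output under every soft edge mask.

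### 2.3 The Tame Maps

A map $\mathbb R^a\to\mathbb R^b$ is **tame** if it is real-analytic and definable in the o-minimal structure generated by the Pfaffian functions (Wilkie 1999). Tame maps include the polynomials and are closed under composition and differentiation. Every multi-layer perceptron (MLP) with sigmoid, tanh, softplus, SiLU or GELU activations is tame, jointly in its inputs and parameters.

We use two standard consequences of o-minimality (van den Dries 1998). First, in a definable family of subsets of $\mathbb R$, the number of connected components is bounded. Second, a definable function on $\mathbb R$ has limits, possibly infinite, at $\pm\infty$.

**Lemma 1.** *Let $\Phi:\mathbb R^p\times\mathbb R^r\to\mathbb R$ be tame. There is an integer $Z$ such that, for every $\theta$, if $\Phi(\theta,\cdot)$ vanishes on $\{1,\dots,Z\}^r$, then it vanishes on $\mathbb R^r$.*

*Proof.* Fix $\theta$ and all but one of the other coordinates. The resulting analytic function is identically zero or has isolated zeros. In the second case it has fewer than $Z$ zeros, for some $Z$ independent of these choices. We can therefore extend the vanishing to all real values, one coordinate at a time. ∎

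### 2.4 The $k$-FWL Networks

For $k\ge2$, the folklore Weisfeiler-Lehman test ($k$-FWL) first colors each tuple $\mathbf v\in V^k$ by its labeled isomorphism type. It then iterates

$$c^{(l)}_{\mathbf v}=\mathrm{HASH}\Big(c^{(l-1)}_{\mathbf v},\{\!\{(c^{(l-1)}_{\mathbf v(1\to w)},\dots,c^{(l-1)}_{\mathbf v(k\to w)})\mid w\in V\}\!\}\Big),$$

where $\mathbf v(i\to w)$ is $\mathbf v$ with its $i$-th entry replaced by $w$.

We describe the neural versions in the tensor language of Geerts and Reutter (2022). An *expression* is built from the atoms $A_{uv}$, $[u=v]$ and $[\ell(u)=a]$ by applying tame functions and sums $\sum_w$ over all nodes. It has *width* at most $k+1$ if each subexpression has at most $k+1$ free variables and each sum has at most $k$.

A **$k$-FWL network** is an expression of width at most $k+1$ without free variables. This covers the tame implementations of the update above, including PPGN (Maron et al. 2019) for $k=2$. A fixed $k$-FWL network is evaluated on $n$ nodes with $O(n^{k+1})$ operations.

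## 3 Related Works

### 3.1 The Reliability of Attributions

Anders et al. (2020) showed that explanations can be manipulated by changing a model away from a low-dimensional data manifold. Bilodeau et al. (2024) proved impossibility results for inferring local behavior from IG in sufficiently rich model classes. For GNNs, McCloskey et al. (2019) observed incorrect attributions in highly accurate molecular models. Matuszek et al. (2026) found that different hand-built detectors of one motif can yield different explanations, and that IG can credit atoms outside the motif.

On the theoretical side, Chen et al. (2024) showed that soft masks in multi-layer linear GNNs do not reproduce averages over random subgraphs. Di Mauro, Grassia, and Mangioni (2026) distinguished edge deletion from message masking. Feng et al. (2026) designed polynomial GNNs whose path attributions can be computed exactly.

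These works show that attributions can vary or fail. We identify architectures in which they cannot vary, and then determine the motifs on which they must fail.

### 3.2 The High-Order GNNs on Weighted Graphs

Aggregation over edges between neighbors appears in NC-GNN (Liu, Yu, and Ji 2024) as well as in the LGAN. Larger patterns are used by Bouritsas et al. (2023) and Paolino et al. (2024).

The closest theoretical work concerns dense graph limits. Böker (2023) showed that higher-order WL on graphons corresponds to multigraph patterns, and he introduced a variant for simple patterns. Herbst and Jegelka (2025) showed that typical higher-order networks are discontinuous in cut distance. Our edge-linear networks use the same distinction between simple and repeated edges. Our results, however, are exact statements on finite graphs and allow unnormalized sums.

Several ingredients of the proofs are classical. Whitney (1932) used the counts of non-separable subgraphs as independent coordinates, and covering arguments for local computation go back to Angluin (1980). Blow-ups, quotient expansions and the linear independence of homomorphism counts are treated by Lovász (2012). Finite witness sets for analytic families appear in Sontag (2002) and Amir et al. (2023).

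## 4 The Proposed Network Classes

We define two extensions of the LGAN. The first keeps node states and enlarges the aggregation patterns. The second allows tuple states and restricts how edges are read.

### 4.1 The Block Networks

A **block network of order $s$** has a finite list of unlabeled non-separable patterns $F$. Each has node set $\{1,\dots,|F|\}$ with $|F|\le s$. The state $h_v^{(0)}$ depends only on $\ell(v)$, and for $l=1,\dots,L$,

$$m^{(l)}_{v,F}=\sum_{\substack{\alpha:V(F)\to V\text{ injective}\\ \alpha(1)=v}}A^{\alpha(F)}\,\psi_F^{(l)}\big(h^{(l-1)}_{\alpha(1)},\dots,h^{(l-1)}_{\alpha(|F|)}\big),\tag{1}$$

$$h_v^{(l)}=\phi^{(l)}\big(h_v^{(l-1)},(m^{(l)}_{v,F})_F\big),\qquad z=\sum_{v}h_v^{(L)},\qquad f=\rho(z).\tag{2}$$

The pattern $K_2$ gives the MPNNs. The patterns $K_2$ and $K_3$ give the target-neighbor and neighbor-neighbor aggregations of the LGAN. Residual connections and readouts over all layers are included, because a state can carry its history. Du et al. do not specify how edge weights enter the LGAN. Our convention in Eq. (1) scales a message by the weights of the edges that it requires, so that weight zero means deletion.

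The network is *tame* if all its maps are tame. A *tame architecture* is a family $f_\theta$ whose maps and initial states are jointly tame in their arguments and in $\theta$. By running networks in parallel, we see that a tame function of finitely many tame block networks is again one. Since the patterns are connected, $z$ is additive over disjoint unions.

### 4.2 The Edge-Linear Networks

An expression is **edge-linear** if it has no equality atoms and uses $A$ only in guarded sums

$$\sum_w\Big(\prod_{u\in W}A_{uw}\Big)\,\xi,\tag{3}$$

where $W$ is a possibly empty set of variables other than $w$, and $\xi$ is edge-linear. Thus the weight between two variables is read at most once, when one of them is summed out. Nonlinear functions may still be applied to these sums.

An *edge-linear network* is such an expression without free variables. Tame MPNNs and LGANs are edge-linear. For example, the triangle aggregation is $\sum_pA_{vp}\sum_qA_{vq}A_{pq}\,\psi(h_v,h_p,h_q)$, where the zero diagonal enforces injectivity.

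## 5 Theoretical Properties of the Attributions

### 5.1 The Rigidity of the Block Networks

**Theorem 1 (Finitely many predictions determine all attributions).** *Let $f_\theta$ and $f'_{\theta'}$ be tame block architectures of order $s$. There is a finite set $\mathcal T$ of graphs, all of whose blocks have at most $s$ nodes, such that the following holds for all $\theta,\theta'$. If $f_\theta$ and $f'_{\theta'}$ agree on $\mathcal T$, then they agree on every weighted graph of every size. In particular, the class of all tame block networks is rigid.*

For MPNNs, the set $\mathcal T$ consists of forests. For LGANs, it consists of graphs whose blocks are edges and triangles.

The main idea is to treat the weights of different patterns as independent variables and to realize their integer values in unweighted graphs. We first introduce the notation for this construction.

A *cell tree* of depth $0$ is a single labeled root. A cell tree of depth at most $d+1$ consists of a root from which finitely many *cells* hang. Each cell is an arbitrary labeled graph on at most $s$ nodes that contains the root, and the cells are otherwise disjoint. Every other node of a cell is the root of its own cell tree of depth at most $d$. Each non-separable subgraph of a cell tree lies in a single cell.

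For a labeled set $V$, let $\mathcal C$ be the set of non-separable subgraphs, with at most $s$ nodes, of the complete graph on $V$. Define

$$(Uy)_C=\sum_{C'\in\mathcal C,\ C'\supseteq C}y_{C'}\qquad(y\in\mathbb R^{\mathcal C}).$$

The matrix $U$ is unitriangular with respect to inclusion, so it is invertible over the integers.

**Lemma 2.** *Let $y\in\mathbb Z_{\ge0}^{\mathcal C}$ and $L\ge0$. There are an integer $N\ge1$, a graph $G$ whose edges are partitioned into cells, and a label-preserving $N$-to-one map $\pi:V(G)\to V$ with the following properties.*

1. *Every embedding $\beta$ into $G$ of a non-separable pattern $F$ with $|F|\le s$ lies in one cell, and $\pi\beta$ is injective.*
2. *For each node $u$ of $G$ and each injection $\alpha:V(F)\to V$ with $\alpha(1)=\pi(u)$, exactly $(Uy)_{\alpha(F)}$ embeddings $\beta$ satisfy $\beta(1)=u$ and $\pi\beta=\alpha$.*
3. *The cells reachable from any node through a chain of at most $L$ cells form a cell tree of depth at most $L$.*

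*Proof.* Form a bipartite graph $I$ with $V$ on one side. On the other side place $y_C$ nodes of type $C$ for each $C\in\mathcal C$, each adjacent to all nodes of $C$. Every finite graph has finite coverings of arbitrarily large girth, since free groups are residually finite. Choose a covering $\tilde I\to I$ with girth greater than $\max(2s,4L+2)$. By taking disjoint copies, we may assume that it has the same number $N$ of sheets over every component.

Let $V(G)$ be the preimage of $V$, and let $\pi$ be the covering map. The neighbors of a lifted node of type $C$ project bijectively onto $V(C)$. Place a copy of $C$ on them and call it a cell. By the girth bound, two cells share at most one node.

Suppose that a cycle of $G$ of length at most $s$ uses edges of more than one cell. Record the cells that it visits and the nodes at which it changes cells. This gives a closed non-backtracking walk in $\tilde I$ of length at most $2s$, which is impossible. Any two edges of a 2-connected graph lie on a common cycle, so (1) follows.

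If $\pi(u)\in V(C')$, then $u$ lies in exactly $y_{C'}$ cells of type $C'$. Such a cell contains one lift of $\alpha$ when $\alpha(F)\subseteq C'$, and none otherwise. This proves (2). Finally, every ball of radius $2L$ in $\tilde I$ is a tree, which proves (3). ∎

*Proof of Theorem 1.* We replace the two architectures by their difference $f$, with the notation of Eqs. (1) and (2). Let $\Lambda$ be the linear span of the vectors $z(T)$, where $T$ ranges over the cell trees of depth at most $L$. We first construct $\mathcal T$ so that vanishing on $\mathcal T$ forces $\rho$ to vanish on $\Lambda$. We then pass to the graphs of Lemma 2, and finally to real weights.

***Step 1: the finite set.*** A *scheme* is a nonempty finite list of cell trees of depth at most $L$, with a real multiplicity $a_T$ on each tree and $a_c$ on each cell. We evaluate $f$ on a scheme as follows. In Eq. (1), the terms from a cell $c$ hanging from $v$ are multiplied by $a_c$. The terms from the cell above $v$ are unchanged. The readout is given by

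$$R_v=h_v^{(L)}+\sum_{c\text{ hanging from }v}a_c\,r_c,\qquad r_c=\sum_{u\in V(c)\setminus\{v\}}R_u,\qquad z=\sum_Ta_T\,R_{\mathrm{root}(T)},$$

and the value of the scheme is $\rho(z)$. For positive integer multiplicities, this is the prediction on an ordinary graph. That graph is obtained by replicating each cell, with everything below it, and each tree according to its multiplicity.

Let $D$ be the total dimension of $h_v^{(L)}$ and all the vectors $m^{(l)}_{v,F}$ at one node. Call a scheme *narrow* if it has at most $D$ trees and at most $D$ cells hanging from each node. Apart from the multiplicities, there are finitely many narrow schemes. On each of them, the value is tame in the parameters and multiplicities. Choose $Z$ from Lemma 1 for all of them, and let $\mathcal T$ consist of their replicated graphs with multiplicities in $\{1,\dots,Z\}$.

Now fix parameters for which $f$ vanishes on $\mathcal T$. By Lemma 1, every narrow scheme has value zero.

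We claim that every scheme has the same value as a narrow one. Fix a node $v$. Associate with each cell $c$ hanging from $v$ the vector in $\mathbb R^D$ that consists of $r_c$ and the unscaled contributions of $c$ to all $m^{(l)}_{v,F}$. Keep at most $D$ cells whose vectors span the same space, and delete the others with everything below them. Choose new multiplicities so that the weighted sum of these vectors is unchanged.

By induction on $l$, every surviving node keeps its states. The vector $R_v$ is also unchanged, and hence so is $z$. Repeat this operation at every node, and then apply it to the vectors $R_{\mathrm{root}(T)}$. This proves the claim.

Every scheme therefore has value zero. Taking all cell multiplicities equal to one, we obtain $\rho|_\Lambda=0$.

***Step 2: the lifted graphs.*** Fix a labeled set $V$. For $x\in\mathbb R^{\mathcal C}$, define $h_v^{(l)}[x]$ and $z[x]$ by replacing $A^{\alpha(F)}$ with $x_{\alpha(F)}$ in Eq. (1). Given $y\in\mathbb Z^{\mathcal C}_{\ge0}$, take $G$ from Lemma 2. Properties (1) and (2) and induction on $l$ give

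$$h_u^{(l)}(G)=h^{(l)}_{\pi(u)}[Uy],\qquad z(G)=N\,z[Uy].\tag{4}$$

For $S\subseteq E(G)$, let $G_S$ be the spanning subgraph with edge set $S$. Let $E_u$ be the edge set of the cell tree around $u$ in property (3). By property (1), $h_u^{(L)}(G_S)$ depends only on $S\cap E_u$. Inclusion-exclusion gives

$$z(G)=\sum_{S\subseteq E(G)}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,z(G_{S'}).$$

If $S\not\subseteq E_u$, the contribution of $u$ to the inner sum cancels when we toggle an edge of $S\setminus E_u$. Hence only the sets $S$ contained in some $E_u$ remain. For these sets, each $G_{S'}$ is a cell tree of depth at most $L$ together with isolated nodes. Thus $z(G)\in\Lambda$. By Eq. (4), $z[Uy]\in\Lambda$, and so $\rho(z[Uy])=0$.

***Step 3: real weights.*** The tame function $y\mapsto\rho(z[Uy])$ vanishes on $\mathbb Z^{\mathcal C}_{\ge0}$. By Lemma 1, it vanishes everywhere. Since $U$ is invertible, $\rho(z[x])=0$ for all real $x$. The choice $x_C=A^C$ gives $f(A)=0$. ∎

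Theorem 1 also has an approximate form. The Łojasiewicz inequality states that if $a,b$ are analytic on $\mathbb R^p$ and $a^{-1}(0)\subseteq b^{-1}(0)$, then on each compact set $|b|\le K|a|^\gamma$ for some $K,\gamma>0$ (Bierstone and Milman 1988). Apply it to the sum of squared errors on $\mathcal T$ and to a difference of attributions, both of which are analytic in the parameters. For parameters in a compact set and graphs of bounded size, we obtain constants $K,\gamma>0$ with

$$|\mathrm{IG}_{f_\theta}(G,e)-\mathrm{IG}_{f'_{\theta'}}(G,e)|\le K\max_{T\in\mathcal T}|f_\theta(T)-f'_{\theta'}(T)|^{\gamma}.$$

Neither part of tameness can be omitted. Let $d_v=\sum_uA_{uv}$ and $f=(\sum_vb(d_v))(\sum_vd_v)$. If $b$ vanishes on the nonnegative integers, then $f$ vanishes on all graphs. Nevertheless, the isolated edge of $K_2\sqcup K_3$ has attribution $-12\int_0^1b(t)\,dt+6\int_0^1b(2t)\,dt$. This equals $-3$ for $b(x)=\sin^2(\pi x)$. It equals $-9/4$ for $b(x)=\mathrm{ReLU}(x)-2\,\mathrm{ReLU}(x-\frac12)+\mathrm{ReLU}(x-1)$.

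Under mean aggregation, however, continuity suffices. A *mean block network* divides Eq. (1) by $\sum_\alpha A^{\alpha(F)}$, with value zero when this sum is zero. It also divides $z$ by $|V|$.

**Theorem 2 (Masks do not increase the disagreement of mean networks).** *For any mean block networks $f,f'$ with continuous maps,*

$$\sup_{A}|f(A)-f'(A)|=\sup_G|f(G)-f'(G)|,$$

*where $A$ ranges over all weighted graphs with weights in $[0,1]$, and $G$ ranges over all graphs.*

*Proof.* Let both networks have order $s$, and first let $A$ be rational. Put $x_C=M^{s^2-|E(C)|}A^C$, where $M$ is a large common multiple of the denominators of the numbers $A^C$. Let $y=U^{-1}x$. Then $y_C$ equals $x_C$ plus a fixed integer combination of the $x_{C'}$ with $C'\supsetneq C$.

Each such $C'$ has more edges than $C$. Hence $y_C$ is a positive integer when $A^C>0$ and $M$ is large. If $A^C=0$, all these terms vanish and $y_C=0$.

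Take $G$ from Lemma 2 for this $y$. The factor $M^{s^2-|E(F)|}$ cancels in each mean, so $h_u^{(l)}(G)=h^{(l)}_{\pi(u)}(A)$ in both networks. Thus $f(G)=f(A)$ and $f'(G)=f'(A)$. Irrational weights follow by continuity on the matrices with a fixed support. The reverse inequality is immediate. ∎

### 5.2 The Theoretical Connection to $k$-FWL

We next show that rigidity fails for the standard higher-order networks. Below, colors are computed jointly on all graphs with at most $n$ nodes.

**Theorem 3 (The attributions of $k$-FWL networks can be manipulated).** *Let $k\ge2$ and $n\ge1$. For the graphs with at most $n$ nodes, let $\delta(G,uv)$ be any edge score that depends only on the stable $k$-FWL color of $(u,v,\dots,v)$ and satisfies $\sum_{e\in E(G)}\delta(G,e)=0$. For every $k$-FWL network $f$, there is a $k$-FWL network $f'$ that agrees with $f$ on all graphs of all sizes and satisfies*

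$$\mathrm{IG}_{f'}(G,e)=\mathrm{IG}_f(G,e)+\delta(G,e)\qquad\text{whenever }|V(G)|\le n.$$

*Proof.* We first represent $\delta$ by a polynomial. On graphs with at most $n$ nodes, the indicator of each color is a polynomial expression of width at most $k+1$. Indeed, this holds for the initial colors, and each update tests counts in $\{0,\dots,n\}$, which can be done by Lagrange interpolation.

The stable color also determines $|E(G)|$. Hence there is a polynomial expression $\sigma_{uv}$ of width at most $k+1$ that equals $\delta(G,uv)/|E(G)|$ on the edges of these graphs. By averaging, we may assume that $\sigma_{uv}=\sigma_{vu}$. Put

$$\eta_e=\sigma_e\sum_{e'}A_{e'}-\sum_{e'}A_{e'}\sigma_{e'}.$$

Then $\sum_eA_e\eta_e=0$ identically, and $\eta_e(G)=\delta(G,e)$ on the edges of the small graphs.

Write $\eta_e=\sum_d\eta_e^{(d)}$, where $\eta_e^{(d)}$ is homogeneous of degree $d$ in $A$. The degrees are bounded independently of the input size. By interpolation, $\eta^{(d)}_e(A)$ is a fixed linear combination of finitely many $\eta_e(\lambda A)$, so it has width at most $k+1$. Define

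$$f'=f+\sum_d\sum_e\big((d+2)A_e^2-(d+1)A_e\big)\,\eta_e^{(d)}.$$

On any graph $A_e^2=A_e$, so the added term equals $\sum_eA_e\eta_e=0$.

For $r\in\{1,2\}$, the polynomial $\sum_eA_e^r\eta_e^{(d)}$ is homogeneous of degree $d+r$. Its attribution to $e\in E(G)$ is therefore

$$\frac1{d+r}\Big(r\,\eta_e^{(d)}(G)+\sum_{e'\in E(G)}\frac{\partial\eta^{(d)}_{e'}}{\partial A_e}(G)\Big).$$

Multiply the case $r=2$ by $d+2$ and subtract $d+1$ times the case $r=1$. The result is $\eta^{(d)}_e(G)$. Summing over $d$ completes the proof. ∎

In particular, when $k$-FWL separates the edges of a graph, every attribution vector with the correct total is compatible with the same predictions.

Together, Theorems 1 and 3 confirm a precise form of the claim of Du et al. However, the LGAN is weaker than 2-FWL: for example, it cannot separate $C_8$ from two copies of $C_4$. The next theorem shows that this loss of expressivity is unnecessary.

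**Theorem 4 (Rigidity is compatible with the full power of $k$-FWL).**

1. *The class of all edge-linear networks is rigid.*
2. *Every $k$-FWL network $f$ agrees on all graphs with an edge-linear network $f^*$ of width at most $k+1$.*

Consequently, the function $f^*$ on weighted graphs depends only on the predictions of $f$. It is evaluated with $O(n^{k+1})$ operations, where the constant depends on $f$. If $f$ is a tame MPNN or LGAN, then $f^*=f$.

*Proof.* We prove (1) by expanding in auxiliary node weights, and (2) by rewriting each sum.

***Part 1.*** Let $\xi$ be an edge-linear network that vanishes on all graphs. Insert a node weight $\nu_w$ into every sum $\sum_w$, obtaining a tame function $\xi(A,\nu)$.

For a graph $G$ and positive integers $\nu_v$, replace each node $v$ by $\nu_v$ pairwise non-adjacent copies, and join copies of adjacent nodes. Since there are no equality atoms, $\xi(G,\nu)$ is the prediction on this blow-up. Lemma 1 now gives $\xi(G,\nu)=0$ for all real $\nu$.

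Consider any edge-linear expression with free variables in a set $X$, and an assignment $X\to V$. We claim that the degree-$d$ part of its Taylor series at $\nu=0$ is a linear combination of the polynomials

$$H_P=\sum_\alpha\ \prod_{ij\in E(P)}A_{\alpha(i)\alpha(j)}\prod_{i=1}^d\nu_{\alpha(i)},$$

with coefficients independent of the weighted graph and the assignment. Here $P$ is a labeled *simple* graph on $X\sqcup\{1,\dots,d\}$ with no edge inside $X$. The sum runs over the label-preserving maps $\alpha$ that extend the assignment. It is empty if the labels on $X$ do not match.

We verify the claim by induction on the expression.

- It holds for label atoms, with $d=0$.
- A product $H_PH_{P'}$ is zero or corresponds to gluing $P$ and $P'$ along $X$. No repeated edge arises, because there are no edges inside $X$.
- Once the labels of $X$ are fixed, all degree-zero parts are constants. Expanding a tame function around these constants therefore preserves the claim.
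- A guarded sum (3) adds the edges $uw$ for $u\in W$ and makes $w$ a summed node. These edges were absent, because $u$ and $w$ were both free.

Thus the degree-$d$ part of $\xi$ is $\sum_Pc_PH_P$, over pairwise non-isomorphic labeled graphs on $d$ nodes. The constant term is zero. If some $c_P\ne0$ with $d\ge1$, choose such a $P$ with the fewest edges and evaluate at $G=P$. The coefficient of $\prod_v\nu_v$ in $H_{P'}$ counts the bijective homomorphisms from $P'$ to $P$. Its coefficient in $\xi$ is therefore $c_P\,\mathrm{aut}(P)\neq0$, a contradiction.

The Taylor series thus vanishes for every real $A$. By analyticity, $\xi(A,\mathbf 1)=0$. Applying this to the difference of two networks proves (1).

***Part 2.*** We rename all bound variables apart. Identifying two free variables does not increase the width. It also preserves edge-linearity if we delete repeated factors from the guards, which does not change any value on a graph.

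Let $\xi$ be an expression with free variable set $X$, and let $\tau$ be an unlabeled graph on $X$. We construct an edge-linear expression $\xi_\tau$, of no greater width and with no new free variables, that equals $\xi$ whenever $X$ is assigned to distinct nodes of a graph that induce $\tau$. The construction is by induction on the length of $\xi$.

Adjacency and equality atoms become constants, and label atoms are kept. For a tame function, we rewrite its arguments using the restrictions of $\tau$.

Now let $\xi=\sum_w\zeta$. For $W\subseteq X$, let $\tau+W$ be $\tau$ with a new node $w$ adjacent exactly to $W$. Put

$$\chi_W=\prod_{u\in W}A_{uw}\prod_{u\in X\setminus W}(1-A_{uw}).$$

Writing $\mathcal N_\tau(u)$ for the neighborhood of $u$ in $\tau$, define

$$\xi_\tau=\sum_{W\subseteq X}\sum_w\chi_W\,\zeta_{\tau+W}+\sum_{u\in X}\Big((\zeta[w:=u])_\tau-\zeta_{\tau+\mathcal N_\tau(u)}[w:=u]\Big).$$

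The first term gives the correct summand whenever $w$ differs from all assigned nodes. If $w$ is the node assigned to $u$, only $W=\mathcal N_\tau(u)$ contributes, and the second term replaces this contribution by the correct one.

Expanding $\chi_W$ produces guarded sums with at most $|X|$ free variables. Hence $\xi_\tau$ is edge-linear and has no greater width. Taking $\xi=f$ and $X=\emptyset$ gives $f^*$. ∎

### 5.3 The Localization of Motifs

Rigidity makes the correctness of an attribution a property of the task. We now decide it for tasks that depend on one motif count.

**Theorem 5 (The all-or-nothing law).** *Let $F$ be a motif and let $g:\mathbb R\to\mathbb R$ be tame. There are tame block networks $f$ with $f(G)=g(\mathrm{sub}(F,G))$ for all graphs $G$, and each of them satisfies the following.*

1. *Suppose that $F$ is non-separable. If $G$ has $c$ copies of $F$, of which $c_e$ contain $e$, then*
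$$\mathrm{IG}_f(G,e)=\frac{c_e}{c\,|E(F)|}\,\big(g(c)-g(0)\big),$$
*with value zero when $c=0$.*
2. *Suppose that $F$ has a cut node $v$ with two equally labeled neighbors in different components of $F-v$, and that $g$ is bounded. There is a graph $H$, depending only on $F$ and containing no copy of $F$, with the following property. On the disjoint union $G_a$ of $F$ and $a$ copies of $H$,*
$$\sum_{e\in E(F)}|\mathrm{IG}_f(G_a,e)|\to0,\qquad\sum_{e\in E(G_a)\setminus E(F)}\mathrm{IG}_f(G_a,e)\to g(1)-g(0)\qquad(a\to\infty).$$

*The same statements hold for edge-linear networks with the following hypotheses. In (1), $F$ is complete. In (2), $g$ is bounded and $F$ has two non-adjacent, equally labeled nodes with a common neighbor.*

For unlabeled motifs, the two conditions on $F$ are exhaustive in each class. For a block network with a bounded output map $\rho$, such as a probability, the hypothesis on $f$ says only that its prediction depends on the motif count alone. Indeed, one can take $g(b)=\rho(b\,z(F)+z(K_1))$.

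*Proof.* We construct one network that counts $F$, compute its attributions, and transfer them to $f$ by rigidity.

***The counting network.*** Let

$$B_F(A)=\sum_\alpha\prod_{ij\in E(F)}A_{\alpha(i)\alpha(j)},$$

where $\alpha$ ranges over the label-preserving maps that are injective on each block of $F$. Root $F$ at a node, and orient its tree of blocks away from that node. Define

$$b_i(v)=[\ell(v)=\ell(i)]\prod_{B\text{ hanging from }i}\ \sum_{\substack{\alpha:V(B)\to V\text{ injective}\\\alpha(i)=v}}A^{\alpha(B)}\prod_{j\in V(B)\setminus\{i\}}b_j(\alpha(j)).$$

Then $B_F=\sum_vb_{\mathrm{root}}(v)$. This recursion has the form of Eqs. (1) and (2), so $B_F$ is a polynomial block network.

Call a partition $\kappa$ of $V(F)$ *admissible* if the nodes of each class have equal labels and no two of them share a block. Let $F/\kappa$ be the quotient with repeated edges merged. It is again a motif. Grouping the maps $\alpha$ by their fibers gives

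$$B_F(tG)=t^{|E(F)|}\sum_{\kappa\text{ admissible}}\mathrm{inj}(F/\kappa,G).\tag{5}$$

Define recursively

$$Q_F=B_F-\sum_{\kappa\text{ admissible, not discrete}}Q_{F/\kappa}.\tag{6}$$

By induction, $Q_F(G)=\mathrm{inj}(F,G)$ on graphs. Moreover, $Q_F$ is additive over disjoint unions of weighted graphs. The network $g(Q_F/\mathrm{aut}(F))$ proves the existence claim. By Theorem 1, every $f$ in the statement satisfies

$$f(A)=g\big(Q_F(A)/\mathrm{aut}(F)\big)\quad\text{for every weighted graph }A.\tag{7}$$

***Case 1.*** Only the discrete partition is admissible. Thus $Q_F/\mathrm{aut}(F)$ is the sum of $A^C$ over the copies $C$ of $F$ in the complete graph on $V$. With $r=|E(F)|$, Eq. (7) gives

$$\mathrm{IG}_f(G,e)=\int_0^1g'(ct^r)\,c_e\,t^{r-1}\,dt,$$

which is the stated value.

***Case 2.*** By Eqs. (5) and (6) and induction,

$$Q_F(tG)=\sum_J\lambda_{F,J}(t)\,\mathrm{inj}(J,G),$$

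where $J$ ranges over finitely many isomorphism types. Here $\lambda_{F,F}(t)=t^{|E(F)|}$, and every other $J$ has fewer nodes than $F$. If $J$ has exactly one node fewer, the same equations give

$$\lambda_{F,J}(t)=n_J\big(t^{|E(F)|}-t^{|E(J)|}\big),$$

where $n_J$ counts the admissible partitions with quotient $J$.

The two given neighbors of $v$ share no block. Merging them is therefore admissible, and it reduces the number of edges. Hence $\lambda_{F,J}\not\equiv0$ for the resulting $J$.

Among all $J$ with $\lambda_{F,J}\not\equiv0$, choose $H$ minimizing $|V(H)|+|E(H)|$. Then $H$ has fewer nodes than $F$, so it contains no copy of $F$. By minimality, $Q_F(tH)=\lambda_{F,H}(t)\,\mathrm{aut}(H)$, which is a nonzero polynomial.

Let $p(t)$, $q(t)$ and $q_e(t)$ denote $Q_F(tH)$, $Q_F(tF)$ and $(\partial Q_F/\partial A_e)(tF)$, each divided by $\mathrm{aut}(F)$. For $e\in E(F)$, additivity and Eq. (7) give

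$$\mathrm{IG}_f(G_a,e)=\int_0^1g'\big(q(t)+a\,p(t)\big)\,q_e(t)\,dt.$$

The tame function $g'$ has limits at $\pm\infty$. Both are zero because $g$ is bounded, and hence $g'$ is bounded too. Since $p$ has finitely many zeros, dominated convergence shows that the integral tends to zero. The graph $G_a$ contains exactly one copy of $F$, so completeness gives the second limit.

***The edge-linear networks.*** Define $B_F$ by summing over all label-preserving maps. Summing over one node at a time shows that $B_F$ is edge-linear. Call a partition admissible if its classes are independent sets of equally labeled nodes. Eqs. (5) and (6) are unchanged, and Eq. (7) follows from Theorem 4.

A complete motif admits only the discrete partition. Merging two non-adjacent, equally labeled nodes with a common neighbor is admissible and reduces the number of edges. Both cases now follow as above. ∎

**Corollary 1 (The non-separable patterns are maximal).** *If any one connected pattern with a cut node is added to the patterns allowed in tame block networks, the resulting class is not rigid.*

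*Proof.* The new pattern $F$ computes $\sum_{\alpha\text{ injective}}A^{\alpha(F)}$, which agrees with $Q_F$ on all graphs. It vanishes on $tH$, because $H$ has fewer nodes than $F$. However, $Q_F(tH)\not\equiv0$. ∎

## 6 Interpretability via Edge Attribution

We apply the theory to the two kinds of substructure displayed by Du et al. All values in this section are exact calculations.

**Triangles.** A triangle is non-separable. If a tame LGAN predicts a function of the triangle count, Theorem 5 assigns exactly zero to every edge outside the triangles. This supports their synthetic experiment. Block networks extend the guarantee to longer cycles and fused ring systems. The edge-linear networks of Theorem 4 do not, so greater expressivity alone does not ensure correct attributions.

**Functional groups.** For a nitrogen node $v$, let $c_v$ and $o_v$ be the total weights of its edges to carbon and oxygen nodes. The polynomial MPNN

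$$f=\sum_{\ell(v)=\mathrm N}c_v\,\frac{o_v(o_v-1)}2$$

counts C–NO₂. At a nitrogen with $c$ carbon and $o$ oxygen neighbors, it gives

$$\mathrm{IG}(\text{C–N})=\int_0^1\frac{to\,(to-1)}2\,dt=\frac{o^2}6-\frac o4,\qquad \mathrm{IG}(\text{N–O})=\int_0^1tc\Big(to-\frac12\Big)dt=c\Big(\frac o3-\frac14\Big).$$

By Theorem 1, every tame block network that counts this motif has the same attributions. This proves Table 1. The output map here is linear, so the incorrect ranking is not an effect of saturation.

For a star motif, all admissible quotients are stars, so $Q_F$ is an MPNN. Hence Table 1, and Theorem 5(2) for the nitro group, hold in *every* rigid class that contains the tame MPNNs. A larger class can avoid these errors only by containing networks with identical predictions and different attributions.

## 7 Conclusion

We proved that the predictions of a tame LGAN determine its edge attributions, and we extended this property to a maximal class of aggregation patterns. Standard $k$-FWL networks lack the property, but they can acquire it without changing their predictions or their order of cost. For bounded functions of an unlabeled motif count, block networks localize the motif exactly when it has no cut node.

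The results have limits. The set $\mathcal T$ can be very large, sum aggregation with ReLU is not rigid, and we assume finitely many node labels. Theorem 5 does not cover networks that are correct only after thresholding, and its two cases do not exhaust the labeled motifs. Small determining sets and a complete labeled classification remain open.
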